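# On Learning Polynomial Recursive Programs with Few Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-finite automata are weighted automata whose weights are polynomials in the position of the current letter. Buna-Marginean, Cheval, Shirmohammadi and Worrell proved that they are learnable in polynomial time in Angluin's MAT model, with a number of equivalence queries that grows with the length of the counterexamples. We remove this dependence. For a target with $n$ states and weights of degree $d$, our learner runs in polynomial time and asks $O(n^5(d+1)\log(n+1))$ equivalence queries, whereas the earlier learner can be forced to ask superpolynomially many. Its output has polynomial size and no more states than a smallest representation of the target. These results extend to weights that are rational functions. We also show that the dependence on $d$ is optimal up to a logarithmic factor, and that the intermediate hypotheses of every polynomial-time learner must be allowed to grow with the counterexamples.

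## 1 Introduction

In Angluin's *minimally adequate teacher* (MAT) model [1], a learner identifies an unknown function by asking two kinds of questions. A membership query returns the value of the function on a chosen word. An equivalence query submits a hypothesis, which the teacher either accepts or refutes with a counterexample. The learner runs in *polynomial time* if, at every moment, the time spent is polynomial in the size of the target and the length $s$ of the longest counterexample so far.

Equivalence queries are the harder kind to answer, since each requires validating an entire model. The classical learners for deterministic automata [1] and for weighted automata over a field [5] use them sparingly. They ask $O(n)$ such queries for an $n$-state target and return at most $n$ states, however the counterexamples are chosen.

Buna-Marginean, Cheval, Shirmohammadi and Worrell [7] extended polynomial-time learning to P-finite automata, but without these guarantees. For a target of dimension $n$ and degree $d$, their analysis gives $O((n+d)^2n(s+1))$ equivalence queries. It bounds the dimension of the output by $n(s+1)$, and otherwise only by an exponential function. Since large hypotheses may have only long counterexamples, it does not give a running time polynomial in the size of the target alone, even when the teacher returns shortest counterexamples.

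**Contributions of this paper.** The main result, Theorem 4.10, is a new polynomial-time learner for P-finite automata, in the same model and with the same class of hypotheses. It improves the main theorem of [7] in four ways.

- It asks $O(\min\{n^5(d+1)\log(n+1),\ n(s+1)\})$ equivalence queries. The first bound is independent of the counterexamples, the alphabet and the coefficients of the target.
- Its output has size polynomial in that of the target, and no more states than a representation of least size.
- With shortest counterexamples, its running time is polynomial in the size of the target alone.
- With the same guarantees, it learns the strictly larger class of *holonomic automata*, whose weights are rational functions of the position.

Section 5 gives lower bounds for all deterministic polynomial-time learners. They need $\Omega(nd/\log d)$ equivalence queries when $2\le n\le d$. Moreover, on targets of size $k^{O(1)}$ they can be forced to submit a hypothesis of size $2^{\Omega(k)}$. The latter result implies that the learner of [7] asks $2^{\Omega(k)}$ equivalence queries on some such targets, so our bound cannot be obtained by a sharper analysis of that learner. The optimal exponent of $n$ remains open.

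**Related Work.** From [7] we use the backward module and a bound on chains of $\mathbb Q[x]$-modules. Learning has also been studied over principal ideal domains [16] and, building on [7], over number rings [3]. In those settings the weights do not depend on the position.

We keep one table for each prefix length and enlarge it by the method of Beimel et al. [5]. This is in the spirit of learning read-once oblivious algebraic branching programs [11]. Learning an initial fragment of the behaviour and then folding it into a finite model is an established approach for one-counter automata [6, 13], where [13] assumes shortest counterexamples. Our folding step adapts the realisation of a series from its Hankel module [9].

The query bound uses the periodicity of words with few distinct factors, which goes back to Morse and Hedlund [14]. Applying this to lexicographically irreducible words is a known technique in the theory of algebras, found in Bergman's gap theorem and in Pappacena's work on lengths of algebras [15]. What is new here is its use to bound the number of queries, in a setting where the rewriting rules are only conjectured and can fail at individual positions.

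## 2 Overview

### Tail-Recursive Programs with Division

The following program reads a word over $\{a,b\}$. It computes the probability that a random permutation of the same length has its left-to-right maxima exactly at the positions labelled $a$.

```
def prog(y, x) =
  match read() with
  | None   -> return y
  | Some a -> prog(y/(x+1), x+1)
  | Some b -> prog(x*y/(x+1), x+1)
def main() = prog(1, 0)
```

Its value on $a^t$ is $1/t!$. No P-finite automaton computes this function, because only finitely many primes occur in the denominators of the values of such an automaton.

To include such programs, let $\mathcal O$ be the ring of rational functions over $\mathbb Q$ with no pole in $\mathbb N=\{0,1,\dots\}$. Throughout, $\mathbb D$ denotes either $\mathbb Q[x]$ or $\mathcal O$. A *$\mathbb D$-automaton* $\mathcal A=(\alpha,\mu,\beta)$ of dimension $n$ over $\Sigma$ consists of $\alpha\in\mathbb Q^{1\times n}$, matrices $\mu(\sigma,x)\in\mathbb D^{n\times n}$ for $\sigma\in\Sigma$, and $\beta(x)\in\mathbb D^{n}$. For $w=\sigma_1\cdots\sigma_k$, put
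$$\mu(w,x)=\mu(\sigma_1,x)\,\mu(\sigma_2,x+1)\cdots\mu(\sigma_k,x+k-1),\qquad [\![\mathcal A]\!](w)=\alpha\,\mu(w,0)\,\beta(k).$$
For $\mathbb D=\mathbb Q[x]$ these are the *P-finite automata* of [7], with the counter shifted to start at $0$. For $\mathbb D=\mathcal O$ we call them *holonomic*.

We write all weights over a common denominator $q(x)$ with no root in $\mathbb N$, taking $q=1$ in the P-finite case. The *degree* $d$ of $\mathcal A$ is the largest degree of $q$ and of the numerators. Its *size* $|\mathcal A|$ is the length of a dense encoding with binary coefficients, so $|\mathcal A|\ge\max(n,d+1,|\Sigma|)$.

### Learning Algorithm

The learner has a *horizon* $L$ and keeps an invertible Hankel submatrix for each prefix length $t\le L$. These submatrices define a hypothesis with unrelated transition matrices at different positions. Used naively, this could cost $nL$ equivalence queries, because the teacher can reveal the same information separately at each position.

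To prevent this, the learner extracts a dictionary from its hypotheses. With membership queries it tests, at every position, all words $uv^iy$ with $u,v,y$ in the dictionary. We show that the run then divides into $O(n^2\log(n+1))$ phases. Within a phase, the hypothesis is determined by the submatrices at $O(n^2(d+1))$ positions, regardless of $L$. Each counterexample within the horizon enlarges one of these submatrices or ends the phase.

When a counterexample lies beyond the horizon, the learner tries to reconstruct the whole target from its current hypothesis, and then squares $L$. This happens $O(\log(n+d+1))$ times.

## 3 Background on Module Theory

Both choices of $\mathbb D$ are principal ideal domains and are closed under the substitution $x\mapsto x+1$. In particular, a quotient of a submodule of $\mathbb D^n$ can be generated by $n$ elements. We need three further known facts.

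**Proposition 3.1** ([7, Section 5.1]). *Let $\mathcal M_0\subsetneq\cdots\subsetneq\mathcal M_k$ be submodules of $\mathbb Q[x]^n$, all of rank $r$. If $\mathcal M_0$ is generated by vectors of degree at most $e$, then $k\le re$.*

**Proposition 3.2.** *Let $Y$ be a matrix over $\mathbb Q[x]$ with $n$ rows and entries of degree at most $e$. Its right kernel over $\mathbb D$ is generated by polynomial vectors of degree at most $ne$.*

This is classical, and a proof is recalled in Appendix A.

**Proposition 3.3.** *Let $Q$ be the quotient of $\mathbb D^k$ by the span of given polynomial vectors. In deterministic polynomial time one can*

1. *compute polynomial vectors representing a generating set of $Q$ of least cardinality;*
2. *express a given polynomial vector, in $Q$, as a $\mathbb D$-linear combination of other given polynomial vectors, or report that this is impossible.*

*Proof.* The Smith normal form over $\mathbb Q[x]$, with unimodular multipliers, is computable in deterministic polynomial time [10, 17]. It is also a Smith form over $\mathbb D$. For (1), keep the cyclic summands whose invariant factors are not units of $\mathbb D$. For (2), diagonalise the linear system. Both tasks now reduce to testing divisibility in $\mathbb D$. For $\mathcal O$ this amounts to finding the integer roots of a polynomial, which takes polynomial time [12]. ∎

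## 4 P-finite and Holonomic Automata

In this section we fix a $\mathbb D$-automaton $\mathcal A=(\alpha,\mu,\beta)$ of dimension $n\ge1$ and degree $d$, and write $f=[\![\mathcal A]\!]$.

### 4.1 Equivalence

Let $B(c)=\mu(c,x)\beta(x+|c|)$ for $c\in\Sigma^*$. The *backward module* $\mathcal B\subseteq\mathbb D^n$ is the span of these vectors. The following is the argument of [7], with denominators cleared.

**Proposition 4.1.** *The module $\mathcal B$ is generated by the vectors $B(c)$ with $|c|\le n^2(d+1)$. If $f\ne0$, then $f(c)\neq0$ for one of these words $c$.*

*Proof.* Replacing the weights by their numerators multiplies each $B(c)$ by a unit of $\mathbb D$. We may therefore assume $\mathbb D=\mathbb Q[x]$, and also $\beta\ne0$. Let $\mathcal B_k$ be spanned by the $B(c)$ with $|c|\le k$.

Since $B(\sigma c)(x)=\mu(\sigma,x)B(c)(x+1)$, the chain $(\mathcal B_k)$ is constant once two consecutive terms agree. The same holds for the $\mathbb Q(x)$-spans, so the rank is constant from $k=n-1$ on. The generators of $\mathcal B_{n-1}$ have degree at most $nd$, so Proposition 3.1 allows at most $n^2d$ further strict inclusions. The last claim follows from $f(c)=\alpha B(c)(0)$. ∎

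For each $t$ there is a set $U_t\subseteq\Sigma^t$ of at most $n$ words whose vectors $\alpha\mu(u,0)$ span those of all words of length $t$. These *forward spanning sets* are computable in time polynomial in $|\mathcal A|+t$, by selecting $U_{t+1}$ from $U_t\Sigma$. Applying this and Proposition 4.1 to the difference of two automata decides their equivalence in polynomial time.

### 4.2 Reconstruction

We next recover $f$ from any automaton that agrees with it on sufficiently many lengths.

**Proposition 4.2.** *There is a procedure `reconstruct`$(\mathcal H,K)$ that takes a $\mathbb D$-automaton $\mathcal H$ and an integer $K\ge1$, and returns a $\mathbb D$-automaton in time polynomial in $|\mathcal H|+K$. Its output depends only on $[\![\mathcal H]\!]$ and $K$. If $K\ge\max(n,d+1)$ and $\mathcal H$ agrees with $f$ on $\Sigma^{\le5K^7}$, then the output computes $f$ and has at most $n$ states.*

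*Proof.* Let $h=[\![\mathcal H]\!]$ and $\Lambda=K^3$. Call a formal sum $\sum_c p_ce_c$, with $|c|\le\Lambda+1$ and $p_c\in\mathbb Q[x]$ of degree at most $K^5$, a *relation* if
$$\sum_c p_c(|u|)\,h(uc)=0\qquad\text{for all }u\in\Sigma^{\le3K^7}.$$
It suffices to check this on the union $U$ of the forward spanning sets of $\mathcal H$ for lengths up to $3K^7$.

*The procedure.*

1. Start with $C=\{\varepsilon\}$. For $j=1,\dots,\Lambda$, examine in lexicographic order the words $\sigma c$ of length $j$ with $c\in C$. Add $\sigma c$ to $C$ unless a relation with constant coefficients expresses $e_{\sigma c}$ through the current $C$. Linear independence gives $|C|\le|U|+1$.
2. Let $C^+=C\cup\Sigma C$. Compute the reduced echelon basis of the $\mathbb Q$-space of relations supported on $C^+$. Let $Q$ be the quotient of $\mathbb D^{C^+}$ by their $\mathbb D$-span.
3. Using Proposition 3.3, compute a least generating set $\gamma_1,\dots,\gamma_r$ of $Q$, and coefficients in $\mathbb D$ such that, in $Q$,
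$$\gamma_i=\sum_{c\in C}a_{ci}e_c,\qquad e_c=\sum_j b_{jc}\gamma_j\quad(c\in C^+).$$
If there are no such coefficients, return the zero automaton.
4. Return the automaton given by
$$\alpha'_i=\sum_{c\in C}a_{ci}(0)h(c),\qquad \mu'(\sigma,x)_{ji}=\sum_{c\in C}b_{j,\sigma c}(x)\,a_{ci}(x+1),\qquad\beta'_j=b_{j\varepsilon}.$$

All steps take polynomial time, and their results depend only on $h$ and $K$. Now assume the hypotheses of the last claim. Write $f_c(u)=f(uc)$, and let $p\in\mathbb D$ act on functions of $u$ as multiplication by $p(|u|)$.

*Relations are exact.* Put $\bar q=q(x)\cdots q(x+\Lambda+1)$. For $|c|\le\Lambda+1$, the vector $\bar qB(c)$ is polynomial of degree at most $(\Lambda+2)d\le K^4$. Hence, for a formal sum as above, $\sum p_cf_c$ has the same zeros as the P-finite automaton $(\alpha,\ q\mu,\ \sum p_c\bar qB(c))$, whose degree is at most $K^5+K^4$. By Proposition 4.1, this function is zero if it vanishes up to length $K^2(K^5+K^4+1)\le3K^7$. Since $3K^7+\Lambda+1\le5K^7$, the sum is a relation exactly when $\sum p_cf_c=0$ on all of $\Sigma^*$.

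As $f_{\sigma c}(u)=f_c(u\sigma)$, induction on $|c|$ now shows that each $f_c$ with $|c|\le\Lambda$ is a rational linear combination of the $f_{c'}$ with $c'\in C$ and $|c'|\le|c|$.

*Step 3 succeeds with $r\le n$.* Let $V=\Sigma^{\le\Lambda}\cup C^+$. Define a $\mathbb D$-linear map $\theta:\mathbb D^V\to\mathbb D^{C^+}$ as follows. For $|c|\le\Lambda$, it sends $e_c$ to a rational combination over $C$ that represents $f_c$. It fixes the remaining $e_c$. Then $\theta(e_c)=e_c$ in $Q$ for all $c\in C^+$, so $\theta$ induces a surjection onto $Q$.

The map $\mathbb D^V\to\mathcal B$ given by $e_c\mapsto B(c)$ is onto by Proposition 4.1. By Proposition 3.2, applied to the vectors $\bar qB(c)$, its kernel has polynomial generators of degree at most $nK^4\le K^5$. The map $\theta$ sends these generators to relations. It therefore induces a surjection $\mathcal B\to Q$, and so $r\le n$. Moreover, $\mathcal B$ is generated by the $B(c)$ with $|c|\le\Lambda$, so $Q$ is generated by the $e_c$ with $c\in C$.

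*Correctness.* Let $g$ be the row vector of functions $g_i=\sum_{c\in C}a_{ci}f_c$. Since relations are exact, $f_c=\sum_jb_{jc}g_j$ for $c\in C^+$. It follows that
$$g(\varepsilon)=\alpha',\qquad g(u\sigma)=g(u)\mu'(\sigma,|u|),\qquad f(u)=g(u)\beta'(|u|).$$
Thus the output computes $f$. ∎

**Corollary 4.3.** *There is a polynomial-time procedure `shrink` that, given any $\mathbb D$-automaton $\mathcal H$ computing $f$, returns an equivalent one of size $|\mathcal A|^{O(1)}$. The result has no more states than any $\mathbb D$-automaton of least size for $f$.*

*Proof.* If $f=0$, return the automaton with no states. Otherwise find the least $K$ for which $\mathcal A_1=$ `reconstruct`$(\mathcal H,K)$ is equivalent to $\mathcal H$, and return `reconstruct`$(\mathcal H,|\mathcal A_1|)$.

Proposition 4.2 applies to every automaton for $f$, so $K\le\min(|\mathcal A|,|\mathcal H|)$. Both outputs would be the same with $\mathcal A$ in place of $\mathcal H$, so both have size $|\mathcal A|^{O(1)}$. An automaton of least size has size at most $|\mathcal A_1|$, and Proposition 4.2 applied to it gives the remaining claims. ∎

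### 4.3 Learning

For sets of words $R,C$, let $f[R,C]$ be the matrix $(f(rc))_{r\in R,c\in C}$. A *table with horizon $L$* consists of finite sets $R_t\subseteq\Sigma^t$ and $C_t\subseteq\Sigma^*$, one pair for each *level* $t\in\mathbb N$, such that

- $R_0=\{\varepsilon\}$;
- $t+|c|\le L$ for all $c\in C_t$;
- $G_t=f[R_t,C_t]$ is square and invertible.

Empty matrices are allowed, and all levels beyond $L$ are empty. For the analysis, let $F_t$ have the rows $\alpha\mu(r,0)$ with $r\in R_t$, and let $E_t$ have the columns $B(c)(t)$ with $c\in C_t$. Then $G_t=F_tE_t$, so $|R_t|\le n$.

Define
$$M_t(\sigma)=f[R_t\sigma,C_{t+1}]\,G_{t+1}^{-1},\qquad M_t(\sigma_1\cdots\sigma_k)=M_t(\sigma_1)\cdots M_{t+k-1}(\sigma_k).$$
The *hypothesis* of the table is $h(w)=M_0(w)f[R_{|w|},\varepsilon]$. It is computed by a P-finite automaton with at most $n$ states and degree at most $L$. To obtain it, pad the matrices $M_t(\sigma)$ and the vectors $f[R_t,\varepsilon]$ with zeros to a common dimension, and interpolate at $t=0,\dots,L$. The transitions at $t=L$ vanish, so longer words have value zero, as they do under $h$.

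#### 4.3.1 Saturated tables

A *test* is a triple $(t,z,c)$ with $z,c\in\Sigma^*$ and $t+|zc|\le L$. It *passes* if
$$M_t(z)\,f[R_{t+|z|},c]=f[R_t,zc].$$
In particular, $(0,w,\varepsilon)$ passes exactly when $h(w)=f(w)$.

**Proposition 4.4.** *Given a failing test, one can add a row and a column to some level, using membership queries and time polynomial in $|\mathcal A|+L$, so that the result is a table with horizon $L$.*

*Proof.* Write $z=\sigma_1\cdots\sigma_k$, and put
$$v_i=M_t(\sigma_1\cdots\sigma_i)\,f[R_{t+i},\sigma_{i+1}\cdots\sigma_kc].$$
As $v_0\ne v_k$, we have $v_{i-1}\ne v_i$ for some $i$. Let $t'=t+i$ and $c'=\sigma_{i+1}\cdots\sigma_kc$. Then some $r\in R_{t'-1}$ satisfies
$$f(r\sigma_ic')-f[r\sigma_i,C_{t'}]\,G_{t'}^{-1}f[R_{t'},c']\ne0 .$$
Add $r\sigma_i$ to $R_{t'}$ and $c'$ to $C_{t'}$. The displayed quantity is the Schur complement of $G_{t'}$, so the enlarged matrix is invertible. Also $t'+|c'|=t+|zc|\le L$. ∎

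Extend $M_t$ and $\mu(\cdot,x)$ linearly to rational combinations of words of equal length, and order such words lexicographically. A word $z$ is *reducible* if there is a combination $\rho$ of smaller words of the same length with $M_t(z)=M_t(\rho)$ for all $t$. Otherwise $z$ is *normal*. Let $N$ be the set of normal words, and $N_j=N\cap\Sigma^j$.

The empty word is normal. A word with a reducible factor is reducible, so $N$ is closed under factors. The set $N_j$ indexes the greedy basis of the tuples $(M_t(z))_t$ with $z\in\Sigma^j$. Hence $|N_j|\le n^2(L+1)$, and $N_j$ is empty for $j>L$. We can compute $N$ in polynomial time by selecting $N_{j+1}$ greedily from $N_j\Sigma$.

The learner stores a *dictionary* $S\supseteq\Sigma$ and a *sample* $X\subseteq\Sigma^{\le L}$, neither of which ever shrinks. A *test word* is a word $uv^iy$ with $u,v,y\in S$ and $i\ge0$. The *required tests* are

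- all $(t,z,c)$ with $z$ a test word, $t+|z|\le L$ and $c\in C_{t+|z|}\cup\{\varepsilon\}$;
- all $(0,w,\varepsilon)$ with $w\in X$.

The learner is shown in Figure 1. There, `ask(H)` makes an equivalence query and returns the counterexample. If the teacher accepts instead, the whole algorithm stops and outputs `shrink(H)`.

```
def saturate() =
  while true
    S := S ∪ {normal words of the current table}
    if a required test fails then enlarge the table   // Proposition 4.4
    else return

def exact_learner() =
  w := ask(zero automaton)
  R_0 := {ε};  C_0 := {w};  all other levels empty
  S := Σ;  X := ∅;  k := 1;  L := max(|w|, |Σ|+1)
  while true                                          // one round
    X := X ∪ Σ^{≤k}
    saturate();  H := automaton of the table
    w := ask(H)
    if |w| ≤ L then X := X ∪ {w}                      // short round
    else                                              // long round
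      for T in {k, L} with T ≥ 5
        ask(reconstruct(H, ⌊(T/5)^(1/7)⌋))
      k := 2k;  L := L²
```

*Figure 1. The exact learner.*

From now on, the table of a round means its table after saturation. For every test word $z$ and every $t$, it satisfies
$$M_t(z)\,G_{t+|z|}=f[R_tz,C_{t+|z|}]=F_t\,\mu(z,t)\,E_{t+|z|},\tag{1}$$
$$M_t(z)\,f[R_{t+|z|},\varepsilon]=f[R_t,z]\qquad\text{if }t+|z|\le L.\tag{2}$$
When $t+|z|>L$, equation (1) holds because the matrices have no columns.

#### 4.3.2 Bounding the number of phases

The notions introduced here serve only the analysis. Put $m=n^2$, and let $\ell$ be the least power of two with $\ell\ge6m$. The *scales* are the numbers $j\in\{1,2,4,\dots,\ell\}$. For each scale put $\Delta_j=j(d+1)$.

We divide the rounds into consecutive *phases*. Suppose that a phase begins in round $a$. Throughout the phase, $N$ denotes the set of normal words *of round $a$*. Let $D_1=\Sigma$, and let $D_j=N_{j/2}N_{j/2}$ for scales $j>1$. Then $N_j\subseteq D_j$, and the words of $D_j$ are test words from round $a$ onwards. Let $I_j$ be the space of rational combinations $\rho$ of words of $D_j$ such that, in round $a$, we have $M_t(\rho)=0$ for all $t$.

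In a round $b\ge a$, a position $t$ is *$j$-broken* if $M_t(\rho)\ne0$ for some $\rho\in I_j$. By (1), this inequality is equivalent to $F_t\,\mu(\rho,t)\,E_{t+j}\neq0$. Rows and columns are never removed, so a broken position stays broken. The next phase begins in the first round in which, for some scale $j$, at least $\Delta_j$ positions are $j$-broken.

**Proposition 4.5.** *There are at most $2m(1+\log_2\ell)+1$ phases.*

*Proof.* Fix a scale $j$. In each round, let $\mathcal P_j$ be the $\mathbb Q$-space of matrices $P\in\mathbb Q[x]^{n\times n}$ of degree less than $2\Delta_j$ such that
$$F_t\,P(t)\,E_{t+j}=0\qquad\text{for all }t.$$
This space has dimension at most $2m\Delta_j$, and it can only shrink during the run.

Suppose that a phase begins in round $a$ and that $\Delta_j$ positions are $j$-broken in round $b$. A rational vector space is not a finite union of proper subspaces, so a single $\rho\in I_j$ witnesses all these positions. The matrix
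$$P=q(x)\cdots q(x+j-1)\,\mu(\rho,x)$$
is polynomial, nonzero, and of degree at most $jd$. Its multiples $pP$ with $\deg p<\Delta_j$ form a $\Delta_j$-dimensional subspace of $\mathcal P_j$ in round $a$. Such a multiple lies in $\mathcal P_j$ in round $b$ only if $p$ vanishes at the $\Delta_j$ broken positions, that is, only if $p=0$.

Thus $\dim\mathcal P_j$ drops by at least $\Delta_j$ whenever scale $j$ ends a phase. This happens at most $2m$ times for each scale. ∎

#### 4.3.3 Bounding the number of rounds in a phase

We use the following finite form of the Morse–Hedlund theorem, proved in Appendix B.

**Proposition 4.6.** *Let $e\ge1$ and $\ell\ge3e$. If a word $z$ has at most $e$ distinct factors of length $\ell$, then $z=uv^iy$ for some $i\ge0$ and factors $u,v,y$ of $z$ of length at most $\ell$.*

Fix a phase. Let $Z\subseteq N_\ell$ index the lexicographically greedy $\mathbb Q(x)$-basis of the matrices $\mu(z,x)$ with $z\in N_\ell$. Then $|Z|\le m$. After multiplication by $q(x)\cdots q(x+\ell-1)$, all these matrices are vectors in $\mathbb Q[x]^m$ of degree at most $\ell d$. Let $\delta$ be a nonzero maximal minor of the vectors indexed by $Z$, with $\delta=1$ if $Z$ is empty. Then $\deg\delta\le m\ell d$.

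For $z\in N_\ell\setminus Z$, greediness gives
$$\mu(z,x)=\sum_{y\in Z,\ y<z}\lambda_{zy}(x)\,\mu(y,x),$$
and each $\delta\lambda_{zy}$ is a polynomial by Cramer's rule. By (1), in every round of the phase,
$$M_t(z)=\sum_{y\in Z,\ y<z}\lambda_{zy}(t)\,M_t(y)\qquad\text{whenever }\delta(t)\ne0.\tag{3}$$

List the roots of $\delta$ in $\mathbb N$ in increasing order, and call every $m$-th one *bad*. Also call a position bad if it is $j$-broken, for some scale $j$, in some round of the phase. The number of bad positions is at most
$$\ell d+\sum_j\Delta_j\le3\ell(d+1).$$
An interval with no bad position contains fewer than $m$ roots of $\delta$.

Let $W=\{uv^iy: u,v,y\in N,\ i\ge0\}$. Its elements are test words throughout the phase.

**Proposition 4.7.** *Let $z\in\Sigma^*$, and suppose that no position in $[t,t+|z|)$ is bad. There is a single rational combination $\rho$ of words of $W$ of length $|z|$ such that $M_t(z)=M_t(\rho)$ in every round of the phase.*

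*Proof.* We use lexicographic induction on words of length $|z|$. If $z=z'z''z'''$, we say that this occurrence of $z''$ is at position $t+|z'|$.

Suppose first that $z$ has a factor outside $N$ whose length $j$ is a scale, and choose one with $j$ least. This factor lies in $D_j$. It differs by an element of $I_j$ from a combination of smaller words of $N_j$. Its position is never $j$-broken during the phase, so substituting that combination preserves $M_t(z)$ in every round. The resulting words are smaller than $z$, and induction applies.

Suppose next that $z$ has a factor in $N_\ell\setminus Z$ at a position that is not a root of $\delta$. Then we substitute by (3), and induction applies again.

In the remaining case we show that $z\in W$. This is clear for $z=\varepsilon$. If $0<|z|<\ell$, let $j$ be the largest scale with $j\le|z|$. The prefix and the suffix of length $j$ are normal and together cover $z$, so $z$ is a product of two normal words.

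If $|z|\ge\ell$, every factor of length $\ell$ is normal, and hence so is every shorter factor. A factor of length $\ell$ lies in $Z$ unless it occurs at one of fewer than $m$ roots of $\delta$. So there are at most $2m$ distinct such factors, and Proposition 4.6 with $e=2m$ gives $z\in W$. ∎

Define the set of *junctions* by $J=\{0\}\cup\{t,t+1:t\text{ is bad}\}$. Then $|J|\le6\ell(d+1)+1$.

**Proposition 4.8.** *Let $b<b'$ be rounds of the same phase whose tables agree at all levels in $J$. Then their hypotheses agree on all words within the horizon of round $b$.*

*Proof.* Let $t<t'$ be consecutive junctions, and let $|z|=t'-t$. We claim that $M_t(z)$ is the same in both rounds. If $t'=t+1$, this follows from the definition of $M_t(\sigma)$. Otherwise $[t,t')$ contains no bad position, and Proposition 4.7 reduces the claim to the case $z\in W$. In that case (1) gives $M_t(z)=f[R_tz,C_{t'}]G_{t'}^{-1}$ in both rounds.

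Now let $w$ lie within the horizon of round $b$. Let $t$ be the largest junction with $t\le|w|$, and write $w=w'z$ with $|w'|=t$. By the claim, $M_0(w')$ is the same in both rounds. The interval $[t,|w|)$ contains no bad position. So Proposition 4.7 and (2) give
$$M_t(z)\,f[R_{|w|},\varepsilon]=\sum_{y}\rho_y\,f[R_t,y],$$
with the same coefficients $\rho_y$ in both rounds. Multiplying by $M_0(w')$ shows that $h(w)$ is the same in both rounds. ∎

**Corollary 4.9.** *There are $O(n^5(d+1)\log(n+1))$ short rounds.*

*Proof.* The counterexample of a short round enters $X$, so the hypothesis of the next round differs from the current one on that word. If both rounds lie in the same phase, Proposition 4.8 shows that a level in $J$ has grown. Each level has at most $n$ rows, so a phase has at most $n|J|+1=O(n^3(d+1))$ short rounds. Proposition 4.5 gives $O(n^2\log(n+1))$ phases. ∎

#### 4.3.4 The exact learner

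**Theorem 4.10.** *Let $\mathbb D$ be $\mathbb Q[x]$ or $\mathcal O$. Given only $\Sigma$, the procedure `exact_learner` learns $\mathbb D$-automata in deterministic polynomial time, using $\mathbb D$-automata as hypotheses. Let $\mathcal A$ be any $\mathbb D$-automaton for the target, of dimension $n\ge1$ and degree $d$, and let $s$ be the length of the longest counterexample.*

1. *The number of equivalence queries is $O(\min\{n^5(d+1)\log(n+1),\ n(s+1)\})$.*
2. *The output has size $|\mathcal A|^{O(1)}$ and no more states than any $\mathbb D$-automaton of least size for the target.*
3. *If the teacher returns shortest counterexamples, the running time is $|\mathcal A|^{O(1)}$.*

*Proof.* If $f=0$, the first query succeeds. Otherwise its counterexample has nonzero value, so the initial table is valid. Put $T^*=5\max(n,d+1)^7$.

*Queries.* Each hypothesis of a table agrees with $f$ on $\Sigma^{\le k}$. By Proposition 4.2, a long round with $k\ge T^*$ ends the run. As $k$ doubles in each long round, there are $O(\log(n+d+1))$ long rounds, each with at most three equivalence queries. Together with Corollary 4.9, this proves termination and the first bound in (1).

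For the second bound, note that $h(w)$ depends only on the levels up to $|w|$, and that level $0$ never changes. So after each short round one of the levels $1,\dots,s$ grows, and there are at most $ns$ short rounds. In a long round $k\le L<s$, so there are at most $s$ long rounds.

*Time.* The run maintains
$$(|\Sigma|+1)^k\le L\le\max(|\Sigma|+1,s^2),$$
where $s$ may be read as the longest counterexample so far. Hence $|\Sigma^{\le k}|\le L$ and $|X|\le L+ns$. The table is enlarged at most $nL$ times in total, and each table contributes at most $n^2(L+1)^2$ words to $S$. There are at most $|S|^3(L+1)$ test words of length at most $L$, so the number of required tests is polynomial.

All membership queries have length at most $L$, and their answers have bit size polynomial in $|\mathcal A|+L$. Every $M_t(z)$ used is a product of at most $L$ matrices, each obtained from these answers by one inversion and one multiplication. So the linear algebra and the interpolation take polynomial time. So do the calls to `reconstruct` and `shrink`.

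*Output.* Statement (2) is Corollary 4.3.

*Shortest counterexamples.* The first counterexample has length at most $n^2(d+1)$ by Proposition 4.1. In a long round the hypothesis now agrees with $f$ on all of $\Sigma^{\le L}$, so a long round with $L\ge T^*$ ends the run. Hence $L\le\max(|\Sigma|+1,(T^*)^2)$ throughout, and all submitted automata have size $|\mathcal A|^{O(1)}$. Proposition 4.1, applied to their differences with $\mathcal A$, gives $s\le|\mathcal A|^{O(1)}$. This proves (3). ∎

## 5 Lower Bounds

In this section a *learner* is any deterministic polynomial-time learner for P-finite targets. It may use holonomic hypotheses. At the cost of one more query, we assume that it stops only after a hypothesis has been accepted.

The first bound adapts the hidden-word argument used for deterministic automata in [4].

**Theorem 5.1.** *For $2\le n\le d$, every learner can be forced to ask $\Omega(nd/\log d)$ equivalence queries on a target over three letters with $n$ states and degree at most $d$, by counterexamples of length at most $d$.*

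*Proof.* Let $1\le\lambda\le d$ and $\nu=\lfloor d/\lambda\rfloor$. Take *passwords* $\pi_{ib}\in\{0,1\}^\lambda$ for $1\le i<n$ and $0\le b<\nu$. The target is the sum of the indicator functions of the words $\#^{b\lambda}\pi_{ib}$.

To compute it, use states $0,\dots,n-1$, with $0$ initial. At position $b\lambda+r<\nu\lambda$, where $0\le r<\lambda$, give weight one to the following transitions:

- the loop on $\#$ at state $0$;
- if $r=0$, the transition from $0$ to $i$ on the first letter of $\pi_{ib}$;
- if $r>0$, the loop at $i$ on letter number $r+1$ of $\pi_{ib}$.

All other transitions at positions up to $\nu\lambda$ have weight zero. At these positions, the final weight is one for states $i\ge1$ at multiples of $\lambda$, and zero otherwise. Interpolation gives a P-finite automaton of degree at most $d$ and size $d^{O(1)}$.

While counterexamples have length at most $d$, the learner therefore makes at most $d^c$ queries, for a constant $c$. For large $d$, take $\lambda=\lceil(c+2)\log_2d\rceil$.

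The teacher fixes the passwords gradually, and answers membership queries using only those already fixed. Call a word *used* if it has been queried or returned. Given a hypothesis $h$, the teacher picks an unfixed pair $(i,b)$ and an unused word $w=\#^{b\lambda}\pi$ with $\pi\in\{0,1\}^\lambda$. If $h(w)\ne1$, it fixes $\pi_{ib}=\pi$, so that the target has value $1$ on $w$. Otherwise it leaves the value $0$ on $w$. In both cases it returns $w$.

Since $2^\lambda>d^c+1$, the remaining passwords can always be assigned to unused words, so all answers are consistent with some target. Each equivalence query fixes at most one password. Hence the first $(n-1)\nu$ equivalence queries fail. ∎

Thus the linear dependence on $d$ in Theorem 4.10(1) is optimal up to a logarithmic factor.

The hypotheses built from our tables have at most $n$ states, but their degree grows with $s$. The next theorem shows that some such growth is unavoidable. Its adversary is in the style of Angluin's approximate fingerprints [2].

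**Theorem 5.2.** *There are families $\mathcal F_k$ of P-finite automata over two letters, each of size $k^{O(1)}$, with the following property. For every learner and all large $k$, there is a target in $\mathcal F_k$ on which counterexamples of length less than $k^22^{k+1}$ force a hypothesis whose dimension $n'$ and degree $d'$ satisfy $n'^2(d'+1)>2^k$.*

*Proof.* Let $b_1\ge\dots\ge b_\nu$ list each of $2^k,2^{k-1},\dots,1$ exactly $k^2$ times, and put $P_i=b_1+\dots+b_i$. A *block* of length $b$ is the word $a^{b-1}\#$. Let $u$ consist of blocks of lengths $b_1,\dots,b_\nu$. Then $2^k<|u|<k^22^{k+1}$.

*The family.* For each tuple $\mathbf p=(p_1,\dots,p_\nu)$ with entries among the first $2k$ primes, we define an automaton. Its states are the pairs $(i,r)$ with $1\le i\le\nu$ and $r\in\mathbb Z/p_i\mathbb Z$, together with $(\nu+1,0)$. The state $(1,0)$ is initial and $(\nu+1,0)$ is final, each with weight one. For $i\le\nu$ the transitions are
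$$(i,r)\xrightarrow{\,a\,}(i,r+1)\quad\text{with weight }\prod_{j}(x+1-P_j),$$
$$(i,b_i-1)\xrightarrow{\,\#\,}(i+1,0)\quad\text{with weight }\prod_{j\ne i}(x+1-P_j).$$
This automaton has size $k^{O(1)}$. Its function $f_{\mathbf p}$ is nonzero on $w$ exactly when

- $w$ consists of $\nu$ blocks, of lengths $b_i'\equiv b_i\pmod{p_i}$, and
- for each $j$ with $P_j\le|w|$, letter number $P_j$ of $w$ is its $j$-th $\#$.

The value $\kappa=f_{\mathbf p}(u)$ is nonzero and independent of $\mathbf p$.

*Other words are rarely nonzero.* We claim that, for each $w\ne u$ and uniformly random $\mathbf p$,
$$\Pr[f_{\mathbf p}(w)\ne0]\le2^{1-k^2}.\tag{4}$$
We may assume that $w$ consists of $\nu$ blocks and satisfies the second condition. Then $|w|<P_\nu$, since otherwise $w=u$. Let $i$ be least with $|w|<P_i$. The first $i-1$ blocks have total length $P_{i-1}$, so $\sum_{j\ge i}b'_j<b_i$.

In particular $b_i\ge2$, so there are $k^2$ indices $j>i$ with $b_j=b_i/2$. At most one of them has $b_j'\ge b_j$. For each of the others, $0<b_j-b_j'<2^k$. This difference has fewer than $k$ prime divisors, so $p_j$ divides it with probability at most $1/2$. Independence gives (4).

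*The adversary.* The teacher answers according to the function that is $\kappa$ on $u$ and zero elsewhere. Call a hypothesis *small* if $n'^2(d'+1)\le2^k$. If a small hypothesis is identically zero, the teacher returns $u$. Otherwise it returns a word of length at most $2^k$ on which the hypothesis is nonzero. Such a word exists by Proposition 4.1, and it differs from $u$.

On targets in $\mathcal F_k$, with counterexamples of length at most $|u|$, the learner has a time bound $\tau=2^{O(k)}$. Simulate it until it stops, submits a hypothesis that is not small, or performs $\tau+1$ steps. At most $\tau+1$ words have then been queried or returned. For large $k$, by (4) and a union bound, some $f_{\mathbf p}$ agrees with all the answers. The simulation is therefore a valid partial run on that target. The learner cannot have exceeded $\tau$ steps, and it cannot have stopped, since no hypothesis was accepted. So it has submitted a hypothesis that is not small. ∎

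**Corollary 5.3.** *The learner of [7] can be forced to ask $2^{\Omega(k)}$ equivalence queries on a target of size $k^{O(1)}$. On the same target, `exact_learner` asks $k^{O(1)}$ against every teacher.*

*Proof.* The learner of [7] adds at most one column per equivalence query, and it asks at least one such query for each guess of the parameters. The dimension and degree of its hypotheses are polynomial in the number of columns and the guessed degree, hence in the number of equivalence queries so far. Now apply Theorems 5.2 and 4.10. ∎

**Remark 5.4.** Theorem 4.10(2) cannot be strengthened to require the least number of states among all equivalent P-finite automata. The Charlier polynomial $y(t)=\sum_i\binom Ni\binom ti\,i!$ has degree $N$ and satisfies
$$y(t+1)=(N+1-t)\,y(t)+t\,y(t-1).$$
So $a^t\mapsto y(t)$ has a two-state automaton of size $O(\log N)$. It also has a one-state automaton, with final weight $y$. However, every one-state P-finite automaton for it satisfies $y(x+1)\beta(x)=\mu(a,x)\,y(x)\,\beta(x+1)$. Comparing leading terms gives $\mu(a,x)=1$, so $\beta$ has degree $N$. A state-minimal automaton can thus be exponentially larger than the target.

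## Appendix A. Proof of Proposition 3.2

By clearing denominators it suffices to work over $\mathbb Q[x]$. The case $Y=0$ is trivial. Otherwise discard rows that depend on the others over $\mathbb Q(x)$, and permute the columns so that $Y=(Y_1\ Y_2)$, where $Y_1$ is square of size $r\le n$ with determinant $\delta\ne0$. The columns of
$$\begin{pmatrix}-\operatorname{adj}(Y_1)\,Y_2\\ \delta I\end{pmatrix}$$
lie in the kernel and have degree at most $re$. By subtracting multiples of them, any kernel vector can be reduced to a kernel vector $(p_1,p_2)$ with $\deg p_2<\deg\delta$. The identity $\delta p_1=-\operatorname{adj}(Y_1)Y_2p_2$ then gives $\deg p_1\le re$. So the kernel is generated by its vectors of degree at most $re$. ∎

## Appendix B. Proof of Proposition 4.6

Write $z=z_1\cdots z_k$ and $z[a,b]=z_a\cdots z_b$. If $k\le2\ell$, split $z$ into two factors of length at most $\ell$ and take $v=\varepsilon$. Assume now that $k>2\ell$.

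Let $0\le p\le k-\ell-e$. Among the $e+1$ factors $z[a+1,a+\ell]$ with $p\le a\le p+e$, two coincide, say those for $a<a'$. Then $z[a+1,a'+\ell]$ has period $\pi_p=a'-a\le e$, and hence so does its factor $z[p+e+1,p+\ell+1]$.

We show by induction on $p$ that $z[e+1,p+\ell+1]$ has period $\pi_0$, using the elementary case of the Fine–Wilf argument [8]. Let $p\ge1$ and $r=p+\ell+1$. Since $\ell\ge3e$, we have $r-2e\ge p+e+1$. Therefore
$$z_r=z_{r-\pi_p}=z_{r-\pi_p-\pi_0}=z_{r-\pi_0},$$
where the outer equalities use the period $\pi_p$ and the middle one uses the induction hypothesis.

It follows that $z[e+1,k-e+1]$ has period $\pi_0$. Take $u=z[1,e]$ and $v=z[e+1,e+\pi_0]$. Then $z=uv^iy$ for some $i$ and a suffix $y$ of length less than $2e$. ∎
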